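\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wold}{\hat{\bm w}^*}
\newcommand{\wnew}{\tilde{\bm w}^*}
\newcommand{\aold}{\hat{\bm\alpha}^*}
\newcommand{\anew}{\tilde{\bm\alpha}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding Optimal Solutions after Small Data Modification \\ by Adding Four Tangent Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear classifier whose training matrix is changed in a few entries.
Hanada, Shibagaki, Sakuma and Takeuchi showed that each new primal and dual optimal variable can be enclosed in an interval, in time proportional to the number of changed entries.
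Their proof rests on two sphere lemmas from safe screening.
In this paper we give a direct proof.
The old and the new problems have two optimality conditions each, every condition gives a tangent inequality, and the sum of the four inequalities yields all cases of the theorem.
The argument needs no sphere lemma, no computation of a duality gap, and no curvature property of a conjugate or of an objective function.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns what can be said about a classifier, without training it again, after a small part of its training data has changed.
Training reads the whole dataset, so one wants a guarantee whose cost is governed by the change alone.

Concretely, let a set $\cM$ of entries of the data matrix $X\in\RR^{n\times d}$ be overwritten.
Let $(\wold,\aold)$ and $(\wnew,\anew)$ be primal-dual solutions before and after the change.
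The main theorem of Hanada et al.~\cite[Theorem~1]{hanada2016} bounds each coordinate of $\wnew$ and $\anew$ from both sides in $\cO(|\cM|)$ time.
It has three cases: the loss is $\gamma^{-1}$-smooth, the penalty is $\lambda$-strongly convex, or both.
The bounds are expressed through a number $G$, which is a sum over the modified rows and columns.

Our contribution is a simpler proof of this theorem.
We obtain
\begin{align}\label{eq:key}
 \frac{\lambda}{2}\|\wnew-\wold\|_2^2+\frac{\gamma}{2n}\|\anew-\aold\|_2^2\le G
\end{align}
by adding four inequalities whose linear terms cancel in pairs.
An absent hypothesis corresponds to $\gamma=0$ or $\lambda=0$, so one calculation serves all three cases.

\subsection{Related Works}

The proof in \cite{hanada2016} quotes the duality-gap spheres of safe screening, a dual one \cite{fercoq2015,ndiaye2015} and a primal one \cite{zimmert2015}; see also \cite{shibagaki2016}.
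The approach was developed further in \cite{hanada2018,hanada2023}, and \cite[Theorem~1]{hanada2023} is the cleanest formulation we know.
Written out in full, this route has four stages:
\begin{enumerate}
\item identify $G$ with the new duality gap at the old solution;
\item show that the conjugate of a smooth loss is strongly convex;
\item deduce that the new objectives are strongly convex and strongly concave;
\item for each objective, combine quadratic growth around its optimum with weak duality.
\end{enumerate}
We replace these stages by one summation.
Smoothness enters through a textbook inequality for the loss itself \cite[Theorem~2.1.5]{nesterov2004}, which also underlies stage 2 and which we prove in three lines.
Duality enters only through the optimality conditions, which the earlier proof needs as well.
The remaining ideas, namely turning distances into intervals and updating stored sums, are those of \cite{hanada2016}.

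We do not claim \eqref{eq:key} as a new inequality, since it also follows from the route above by keeping both halves of the gap.
The closest precedent for our calculation is due to O'Donoghue and Maddison \cite{odonoghue2019}, who split the duality gap of a single problem into four generalized Bregman divergences.
For $\gamma=\lambda=0$, these are the slacks of our four inequalities.
Our observation is that the optimality of the old pair lets us write the inequalities down at once, with no conjugate loss, and that they add up to the defining formula of $G$.
Related uses of Bregman and Fenchel--Young decompositions appear in \cite{aubin2026,gazca2026}, and in \cite{tran2023}, where they give a smaller dual sphere.

Comparing the optimality conditions of two nearby problems is also an old device.
It is used in the study of algorithmic stability \cite{bousquet2002} and of inverse problems \cite[\S2.3]{burger2015}.
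Different bounds for added and removed instances were given in \cite{okumura2015}.

\section{Problem Setup and Background}\label{sec:setup}

\subsection{Notations}

Let $[n]:=\{1,\dots,n\}$, and let $\ip{\cdot}{\cdot}$ be the Euclidean inner product.
A convex function $f$ has subdifferential $\partial f$ and conjugate $f^*(\bm v):=\sup_{\bm w}\{\ip{\bm v}{\bm w}-f(\bm w)\}$.
We put $0\cdot\infty:=0$.
A bound involving $\partial f(t)$ is read as vacuous if $t$ is infinite or $\partial f(t)$ is empty.
With this convention, the monotonicity of slopes in one variable says that
\begin{align}\label{eq:mono}
 p\in\partial f(t),\quad a\le t\le b\qquad\Longrightarrow\qquad \inf\partial f(a)\le p\le\sup\partial f(b).
\end{align}

\subsection{Convex Regularized Learning Problems}

Given labels $\bm y\in\{\pm1\}^n$, set $Z:={\rm diag}(\bm y)X$.
Its rows, columns and entries are $\bm z_{i\cdot}$, $\bm z_{\cdot j}$ and $z_{ij}$, and likewise for $X$.
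Note that $|z_{ij}|=|x_{ij}|$.
For a convex loss $\phi:\RR\to\RR_+$ and a convex penalty $\psi:\RR^d\to\RR_+$, the primal and the dual problems are
\begin{align*}
 \min_{\bm w\in\RR^d}\ \frac1n\sum_{i\in[n]}\phi(\ip{\bm z_{i\cdot}}{\bm w})+\psi(\bm w),
 \qquad
 \max_{\bm\alpha\in\RR^n}\ -\frac1n\sum_{i\in[n]}\phi^*(-\alpha_i)-\psi^*(n^{-1}Z^\top\bm\alpha).
\end{align*}
As in \cite{hanada2016}, solutions are assumed to exist. They need not be unique.
Because $\phi$ and $\psi$ are finite everywhere, any primal solution $\bm w^*$ and any dual solution $\bm\alpha^*$ satisfy the optimality conditions
\begin{align}\label{eq:kkt}
 -\alpha_i^*\in\partial\phi(\ip{\bm z_{i\cdot}}{\bm w^*})\quad(i\in[n]),
 \qquad
 n^{-1}Z^\top\bm\alpha^*\in\partial\psi(\bm w^*)
\end{align}
\cite[Corollary~31.2.1 and Theorem~31.3]{rockafellar1970}.
This is the only result we quote.
The second condition says that the supremum defining $\psi^*(n^{-1}Z^\top\bm\alpha^*)$ is attained at $\bm w^*$.

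The penalty is \emph{decomposable} if $\psi(\bm w)=\sum_j\psi_j(w_j)$ with convex $\psi_j:\RR\to\RR$.
The supremum then splits into coordinates, and a maximizer is a subgradient of the supremum, so
\begin{align}\label{eq:split}
 \psi^*(\bm u)=\sum_{j\in[d]}\psi_j^*(u_j)\quad(\bm u\in\RR^d),
 \qquad
 w_j^*\in\partial\psi_j^*(n^{-1}\ip{\bm z_{\cdot j}}{\bm\alpha^*}).
\end{align}
Every dual solution lies in the box $\cA:=J^n$, where $J$ is the interval $\{t\mid\phi^*(-t)<\infty\}$.

\paragraph{Example (Smoothed-hinge SVM)}
Here $-\phi'(t)=\min\{1,\max\{0,(1-t)/\gamma\}\}$ and $\psi_j(t)=\lambda t^2/2$.
Hence $J=[0,1]$ and $\partial\psi_j^*(t)=\{t/\lambda\}$, which makes all the bounds below explicit.

\subsection{Small Data Modification}

A hat marks the old problem and a tilde marks the new one.
The matrices $\hat X$ and $\tilde X$ agree outside $\cM\subseteq[n]\times[d]$, and the labels are unchanged.
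Let $\cM_{\rm row}$ and $\cM_{\rm col}$ be the sets of rows and of columns that meet $\cM$.
We abbreviate
\begin{align*}
 \hat{\bm r}&:=\hat Z\wold, & \bm r&:=\tilde Z\wold, & \tilde{\bm r}&:=\tilde Z\wnew,\\
 \hat{\bm v}&:=n^{-1}\hat Z^\top\aold, & \bm v&:=n^{-1}\tilde Z^\top\aold, & \tilde{\bm v}&:=n^{-1}\tilde Z^\top\anew.
\end{align*}
The unaccented vectors pair the new data with the old solution.

For running times, the labels, the old solution and the endpoints of $J$ are in memory.
The modification arrives as a list of positions with their old and new values.
Arithmetic, square roots, and evaluations of $\phi$, $\psi_j^*$ and the endpoints of their subdifferentials have unit cost.
A sum that can have infinite terms is stored as the sum of its finite terms together with the number of its infinite terms.

\section{Efficient Bounds from Four Tangent Inequalities}\label{sec:main}

We now state the theorem. It uses the following two properties.

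\medskip\noindent
{\bf Property A} (smooth loss):
$\phi$ is differentiable and $\phi'$ is $\gamma^{-1}$-Lipschitz, where $\gamma>0$.

\medskip\noindent
{\bf Property B} (strongly convex penalty):
for some $\lambda>0$,
\begin{align*}
 \psi(\bm a)\ge\psi(\bm b)+\ip{\bm g}{\bm a-\bm b}+\frac\lambda2\|\bm a-\bm b\|_2^2
 \qquad\text{for all }\bm a,\bm b\in\RR^d,\ \bm g\in\partial\psi(\bm b).
\end{align*}

\begin{theorem}[Hanada et al.~\cite{hanada2016}]\label{theo:main}
Let $\psi$ be decomposable, and define
\begin{align*}
 G:=\frac1n\sum_{i\in\cM_{\rm row}}\bigl(\phi(r_i)-\phi(\hat r_i)\bigr)
 +\sum_{j\in\cM_{\rm col}}\bigl(\psi_j^*(v_j)-\psi_j^*(\hat v_j)\bigr).
\end{align*}
Then $G\in[0,\infty]$, and the following bounds hold for all $i\in[n]$ and $j\in[d]$.

Case (i). Under {\bf Property A}, with $R_D:=\sqrt{2nG/\gamma}$,
\begin{align*}
 \tilde w_j^*&\ge\inf\partial\psi_j^*\Bigl(\max\Bigl\{\inf_{\bm\alpha\in\cA}n^{-1}\ip{\tilde{\bm z}_{\cdot j}}{\bm\alpha},\ v_j-n^{-1}\|\tilde{\bm x}_{\cdot j}\|_2R_D\Bigr\}\Bigr),\\
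 \tilde w_j^*&\le\sup\partial\psi_j^*\Bigl(\min\Bigl\{\sup_{\bm\alpha\in\cA}n^{-1}\ip{\tilde{\bm z}_{\cdot j}}{\bm\alpha},\ v_j+n^{-1}\|\tilde{\bm x}_{\cdot j}\|_2R_D\Bigr\}\Bigr),
\end{align*}
\begin{align*}
 \max\Bigl\{\inf_{\bm\alpha\in\cA}\alpha_i,\ \hat\alpha_i^*-R_D\Bigr\}
 \le\tilde\alpha_i^*\le
 \min\Bigl\{\sup_{\bm\alpha\in\cA}\alpha_i,\ \hat\alpha_i^*+R_D\Bigr\}.
\end{align*}
These inequalities remain true for any set containing $\anew$ in place of $\cA$.

Case (ii). Under {\bf Property B}, with $R_P:=\sqrt{2G/\lambda}$,
\begin{gather*}
 \hat w_j^*-R_P\le\tilde w_j^*\le\hat w_j^*+R_P,\\
 \inf\bigl(-\partial\phi(r_i+\|\tilde{\bm x}_{i\cdot}\|_2R_P)\bigr)
 \le\tilde\alpha_i^*\le
 \sup\bigl(-\partial\phi(r_i-\|\tilde{\bm x}_{i\cdot}\|_2R_P)\bigr).
\end{gather*}

Case (iii). Under both properties, each variable lies between the larger of its two lower bounds and the smaller of its two upper bounds.

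Moreover, suppose that the $\cO(n+d)$ quantities
\begin{align}\label{eq:stored}
 \hat r_i,\quad\|\hat{\bm x}_{i\cdot}\|_2,\quad\hat v_j,\quad\|\hat{\bm x}_{\cdot j}\|_2,\quad
 \inf_{\bm\alpha\in\cA}n^{-1}\ip{\hat{\bm z}_{\cdot j}}{\bm\alpha},\quad
 \sup_{\bm\alpha\in\cA}n^{-1}\ip{\hat{\bm z}_{\cdot j}}{\bm\alpha}
\end{align}
are stored, with $\cA=J^n$.
Then, after a single $\cO(|\cM|)$-time update, each bound is available in $\cO(1)$ time.
\end{theorem}

Appendix~\ref{app:proof} contains the proof.
Its idea is to insert the unknown value $\phi(\tilde r_i)$ between $\phi(r_i)$ and $\phi(\hat r_i)$.
By \eqref{eq:kkt}, the tangents at $\tilde r_i$ and $\hat r_i$ have slopes $-\tilde\alpha_i^*$ and $-\hat\alpha_i^*$, so they produce two linear terms.
The penalty part of $G$ produces the same two terms with the opposite sign.

Case (i) is slightly stronger than the statement printed in \cite{hanada2016}.
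That statement has $\sqrt{2G/\gamma}$ in place of $n^{-1}R_D=\sqrt{2G/(n\gamma)}$; the smaller radius also appears in \cite{hanada2023}.
It also exchanges $\max$ and $\min$ in the bounds on $\tilde\alpha_i^*$, although its proof has them as above.
Both changes can only widen the intervals, and neither affects the cost, so the printed bounds follow.

\section{The Dual Domain and the Running Time}\label{sec:domain}

In \cite{hanada2016}, the set $\cA$ is written as the domain of the dual objective.
The box $J^n$ equals the effective domain whenever $\psi^*$ is finite everywhere, for example under {\bf Property B}.
For the $L_1$ penalty, the effective domain can be a smaller set that depends on the data.

The inequalities of Theorem~\ref{theo:main} cover both readings.
Its running time uses the box and, when $J$ is unbounded, the counts of infinite terms from \S\ref{sec:setup}.
The next statement shows that the running time would be false without these conventions.
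It plays no role in the proof of Theorem~\ref{theo:main}.

\begin{theorem}\label{theo:domain}
Consider a deterministic algorithm that evaluates a requested bound of Case (i) by reading the modification and entries of the data, of the old solution and of \eqref{eq:stored}.
Even when $|\cM|=1$, in the worst case it needs
\begin{enumerate}
\item[(a)] $\Omega(d)$ reads, if $\cA$ is replaced by the effective domain of the dual objective (the old one in \eqref{eq:stored} and the new one in the bounds);
\item[(b)] $\Omega(n)$ reads, if an infinite value in \eqref{eq:stored} is stored merely as $\pm\infty$.
\end{enumerate}
\end{theorem}

The two examples behind this statement are given in Appendix~\ref{app:proof}.

\section{Conclusions}

We have derived the bounds of \cite{hanada2016} by adding one tangent inequality for each optimality condition of the old and the new problems.
The number $G$ appears directly in the form in which it is computed, and the primal and dual estimates come from the same sum.

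\appendix
\section*{Appendix}
\section{Proofs}\label{app:proof}

We begin with the one-variable form of \cite[Theorem~2.1.5]{nesterov2004} and its standard proof.

\begin{lemma}\label{lem:tangent}
Under {\bf Property A}, for all $s,t\in\RR$,
\begin{align*}
 \phi(t)-\phi(s)\ge\phi'(s)(t-s)+\frac\gamma2\bigl(\phi'(t)-\phi'(s)\bigr)^2.
\end{align*}
\end{lemma}
\begin{proof}
The function $g(x):=\phi(x)-\phi(s)-\phi'(s)(x-s)$ is nonnegative, and $g'$ is $\gamma^{-1}$-Lipschitz.
Integrating $g'$ from $t$ to $t+h$ gives $0\le g(t+h)\le g(t)+g'(t)h+h^2/(2\gamma)$.
Take $h=-\gamma g'(t)$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Put $\gamma:=0$ if {\bf Property A} is not assumed, and $\lambda:=0$ if {\bf Property B} is not assumed.
The conditions \eqref{eq:kkt} for the two problems give
\begin{align}
 \phi(r_i)-\phi(\tilde r_i)&\ge-\tilde\alpha_i^*(r_i-\tilde r_i),\label{eq:t1}\\
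 \phi(\tilde r_i)-\phi(\hat r_i)&\ge-\hat\alpha_i^*(\tilde r_i-\hat r_i)+\tfrac\gamma2(\tilde\alpha_i^*-\hat\alpha_i^*)^2,\label{eq:t2}\\
 \psi(\wold)-\psi(\wnew)&\ge n^{-1}\ip{\anew}{\bm r-\tilde{\bm r}}+\tfrac\lambda2\|\wnew-\wold\|_2^2,\label{eq:t3}\\
 \psi^*(\bm v)-\psi^*(\hat{\bm v})&\ge n^{-1}\ip{\aold}{\tilde{\bm r}-\hat{\bm r}}+\psi(\wold)-\psi(\wnew).\label{eq:t4}
\end{align}
Indeed, the first three are the subgradient inequalities at $\tilde r_i$, $\hat r_i$ and $\wnew$.
Their quadratic terms, when present, come from Lemma~\ref{lem:tangent} and {\bf Property B}.
For the fourth, subtract $\psi^*(\hat{\bm v})=\ip{\hat{\bm v}}{\wold}-\psi(\wold)$ from $\psi^*(\bm v)\ge\ip{\bm v}{\wnew}-\psi(\wnew)$.

Average \eqref{eq:t1} and \eqref{eq:t2} over $i\in[n]$, and add \eqref{eq:t3} and \eqref{eq:t4}.
The linear terms and the values of $\psi$ cancel, leaving
\begin{align*}
 \frac1n\sum_{i\in[n]}\bigl(\phi(r_i)-\phi(\hat r_i)\bigr)+\psi^*(\bm v)-\psi^*(\hat{\bm v})
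 \ \ge\ \frac\lambda2\|\wnew-\wold\|_2^2+\frac\gamma{2n}\|\anew-\aold\|_2^2.
\end{align*}
By \eqref{eq:split} the left side is $G$, since unmodified rows and columns contribute zero.
This proves \eqref{eq:key}, and in particular $G\ge0$.

\emph{The bounds.}
By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{align*}
 |\tilde\alpha_i^*-\hat\alpha_i^*|&\le R_D, & |\tilde v_j-v_j|&\le n^{-1}\|\tilde{\bm x}_{\cdot j}\|_2R_D &&\text{if }\gamma>0,\\
 |\tilde w_j^*-\hat w_j^*|&\le R_P, & |\tilde r_i-r_i|&\le\|\tilde{\bm x}_{i\cdot}\|_2R_P &&\text{if }\lambda>0.
\end{align*}
Since $\anew\in\cA$, the numbers $\tilde\alpha_i^*$ and $\tilde v_j$ also lie between the respective infima and suprema over $\cA$.
Applying \eqref{eq:mono} to $\tilde w_j^*\in\partial\psi_j^*(\tilde v_j)$ and to $-\tilde\alpha_i^*\in\partial\phi(\tilde r_i)$ completes Cases (i) and (ii).
Case (iii) is their conjunction.

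\emph{The running time.}
After squaring the norms, each quantity in \eqref{eq:stored} is a sum with one term for each entry of a row or a column.
For the last two, the terms are $n^{-1}\inf_{t\in J}t\hat z_{ij}$ and $n^{-1}\sup_{t\in J}t\hat z_{ij}$, because $\cA=J^n$.
A modified entry thus changes one term in each of six sums, at cost $\cO(1)$.
When a row or a column is first met, mark it and record its old value $\hat r_i$ or $\hat v_j$.
Then $G$ is a sum of at most $2|\cM|$ known terms, and each bound is an expression of constant size in $G$, the updated sums, the old solution and the endpoints of $J$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Take all labels equal to $1$ and $\phi(t)=\frac12\max\{0,1-t\}^2$, so that $\gamma=1$ and $J=[0,\infty)$.
In both examples the data are a first entry followed by $m$ equal blocks, and the modification sets the first entry to $0$.
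We exhibit a variant of a block that changes the requested bound, while changing only the memory cells that belong to that block.
On the original instance, the algorithm must therefore read a cell of every block that admits such a variant.

(a) Let $n=1$, let $\psi$ be the $L_1$ norm, and let the row be $(10;\,3,4;\,\dots;\,3,4)$.
The variant replaces any one block other than the first by $(5,0)$.
Both instances have the same row norm, the solution $\wold=(0.09,0,\dots,0)$, $\hat\alpha^*_1=0.1$, and the old effective domain $[0,0.1]$.
In both, $G=0.495$, so $v_3+4R_D>1$.
The new effective domain is $[0,1/4]$ in the original instance and $[0,1/5]$ in the variant.
Since $\psi_3^*$ is $0$ on $[-1,1]$ and $+\infty$ elsewhere, the upper bound on $\tilde w_3^*$ is $\sup\partial\psi_3^*(1)=+\infty$ in the former and $\sup\partial\psi_3^*(4/5)=0$ in the latter.

(b) Let $d=1$, $n=3m+1$ and $\psi(w)=w^2/2$, and let the column be $(-3m;\,3,0,0;\,\dots;\,3,0,0)$.
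The variant replaces any one block by $(2,2,-1)$.
Both columns have the same norm and sum zero.
Hence in both instances $\hat w_1^*=0$, $\aold=(1,\dots,1)$, and the stored infimum and supremum are $-\infty$ and $+\infty$.
After the modification, $v_1=3m/n$ and $G=v_1^2/2$, so
\begin{align*}
 v_1-n^{-1}\|\tilde{\bm x}_{\cdot1}\|_2R_D=v_1\bigl(1-3\sqrt{m/n}\bigr)<0.
\end{align*}
The new infimum over $\cA$ is $0$ in the original instance and $-\infty$ in the variant.
The lower bound on $\tilde w_1^*$ is therefore zero in the former and negative in the latter.

Both conclusions also hold with the radius printed in \cite{hanada2016}.
\end{proof}

\end{document}
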